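# How Far Can Spectral Targeting Outperform Joint Quasi-Likelihood in λ-GARCH Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations in Hetland (2020) suggest that the spectral targeting estimator (STE) of the λ-GARCH model overtakes the joint Gaussian quasi maximum likelihood estimator (QMLE) in efficiency when the number of assets $p$ is large. We study how large this advantage can be. For fixed $p$, interior parameters, distinct eigenvalues and finite fourth moments, we find the exact supremum of the ratio of the asymptotic eigenvector variances for a class of symmetric innovations. For Student $t$ innovations with $\nu>4$ degrees of freedom it is one if $p\le\nu-2$, and $(p+\nu-2)^2/\{4p(\nu-2)\}$ otherwise. For growing $p$, we construct a correctly specified model with bounded spherical innovations in which the advantage becomes a difference in consistency. With $T$ observations, the STE recovers every eigenvector when $p^2\log^3T=o(T)$. Within that range, the QMLE recovers them on average when $p^3\log T=o(T)$, but misses at least a constant multiple of $\min(p,Tp^{-3/2})$ of them when $p^3/(T\log T)\to\infty$.

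**Keywords:** Asymptotic efficiency, High dimension, Multivariate GARCH, Spectral targeting.

**JEL classifications:** C32, C58.

## 1 Introduction

Targeting estimators of multivariate GARCH models are usually regarded as a compromise, in which some precision is given up to obtain a smaller optimization problem. The STE of Hetland (2020) is an estimator of this kind for the λ-GARCH model of Hetland, Pedersen and Rahbek (2019). It takes the eigenvectors from the sample covariance matrix and then fits one volatility equation at a time. Hetland proves that it is consistent and asymptotically normal. His simulations suggest more: beyond about ten assets, it appears to be *more* accurate than the joint QMLE. This raises the question of how much statistical accuracy can be gained by targeting, if both estimators are computed exactly.

We first give lower bounds on the variance of the STE, for fixed $p$ and under standard regularity conditions. With Gaussian innovations there is no first-order gain. With Student $t$ innovations, a gain in eigenvector precision is possible exactly when $p>\nu-2$. We find the largest possible gain, which grows linearly in $p$.

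Our main result lets $p$ grow with $T$. We construct a model with equally spaced eigenvalues, a common GARCH volatility and bounded spherical innovations. In this model, up to logarithms, $p^2$ observations suffice for the STE to recover the eigenvectors, whereas the QMLE needs $p^3$. The result concerns the global optimum of the quasi-likelihood, so a better numerical algorithm would not remove the difference.

In univariate GARCH models, Francq, Horváth and Zakoïan (2011) show that variance targeting cannot improve on the asymptotic variance of the QMLE. Multivariate targeting is studied by Pedersen and Rahbek (2014) and Francq, Horváth and Zakoïan (2016). The closest precedent for a reversed ranking is Francq and Zakoïan (2016), whose equation-by-equation estimator can beat the full QMLE under non-Gaussian innovations. The inefficiency of the Gaussian QMLE under such innovations is analysed by Fiorentini and Sentana (2007) and Hafner and Rombouts (2007). In large dimensions, Pakel et al. (2021) and Ding and Zheng (2022) study difficulties caused by the sample covariance matrix. To our knowledge, neither the sharp constant nor a cube-root threshold for the joint QMLE has been obtained before.

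Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in Appendix A and the supporting lemmata in Appendix B.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|\cdot|_1$ for the $\ell_1$ norm. For symmetric matrices, $\langle P,Q\rangle=\operatorname{tr}(PQ)$, and $\operatorname{off}(P)$ is $P$ with its diagonal set to zero. The spectral radius is $\rho(\cdot)$, and $e_k$ is the $k$th coordinate vector. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. "With probability approaching one" is abbreviated w.p.a.1.

## 2 The λ-GARCH model

Let $Z_t$ be iid with mean zero and covariance $I_p$. The returns satisfy
$$
X_t=V\Lambda_t^{1/2}Z_t,\qquad \Lambda_t=\operatorname{diag}(\lambda_{1,t},\dots,\lambda_{p,t}),\qquad H_t=V\Lambda_tV',
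$$
where $V$ is orthogonal. With $(y_{1,t},\dots,y_{p,t})'=V'X_t$,
$$
\lambda_{i,t}=w_i+\sum_{j=1}^pa_{ij}y_{j,t-1}^2+b_i\lambda_{i,t-1}.\tag{2.1}
$$
Put $W=(w_i)$, $A=(a_{ij})$, $B=\operatorname{diag}(b_i)$ and $\theta=(V,W,A,B)$, with true value $\theta_0$. If $\rho(A+B)<1$, the unconditional covariance is $H=V\operatorname{diag}(\lambda)V'$, where $\lambda=(I-A-B)^{-1}W$. The true conditional covariance is denoted $H_{0,t}$.

## 3 Spectral targeting and joint estimation

### 3.1 The two estimators

For a large constant $C_0$, let $\Theta$ consist of all $\theta$ with $V$ orthogonal and
$$
C_0^{-1}\le w_i\le C_0,\qquad a_{ij}\ge0,\qquad \sum_ja_{ij}\le C_0,\qquad 0\le b_i\le1-C_0^{-1}.\tag{3.1}
$$
Compute $H_t(\theta)$ from (2.1), with starting values in $[C_0^{-1},C_0]$, and set
$$
L_T(\theta)=\frac1T\sum_{t=1}^Tl_t(\theta),\qquad l_t(\theta)=\log\det H_t(\theta)+X_t'H_t(\theta)^{-1}X_t .
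$$
The QMLE $\hat\theta_Q$ is any minimizer of $L_T$ over $\Theta$.

Let $\hat H=T^{-1}\sum_tX_tX_t'=\hat V\operatorname{diag}(\hat\lambda)\hat V'$. The STE $\hat\theta_S$ is any minimizer of $L_T$ over $\Theta$ subject to $V=\hat V$ and $W=(I-A-B)\hat\lambda$. This problem separates into $p$ univariate ones.

### 3.2 Measures of accuracy

For fixed $p$, we match the order and signs of the estimated columns to those of $V_0$ and write $V=V_0\exp(\Phi)$, with $\Phi$ antisymmetric. Its entries $\phi_{jk}$, $j<k$, are the *rotation angles*.

For growing $p$, the error of a unit vector $v$ is
$$
\operatorname{err}(v)=1-\max_k(v'V_0e_k)^2,
$$
which does not depend on labels or signs. The fitted covariance matrices are assessed by the in-sample Stein loss
$$
R_T(\theta)=\frac1T\sum_{t=1}^T\Big[\operatorname{tr}\{H_t(\theta)^{-1}H_{0,t}\}-p-\log\det\{H_t(\theta)^{-1}H_{0,t}\}\Big].
$$

## 4 Large-sample limits to the advantage of spectral targeting

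### 4.1 Fixed dimension

We begin with the regularity conditions. Define the operator $\mathcal C$ on symmetric matrices by $\langle P,\mathcal CP\rangle=\operatorname{Var}(Z_t'PZ_t)$.

**Assumption 4.1.** The dimension $p\ge2$ is fixed. The process is strictly stationary, ergodic and non-anticipative, with $E|X_t|^4<\infty$. The entries of $\lambda$ are distinct, $\theta_0$ satisfies (3.1) strictly, and $\mathcal C$ is positive definite.

Both estimators are then asymptotically normal (Lemma B.1). Denote their asymptotic covariance matrices in the coordinates $(\phi,W,A,B)$ by $\Sigma_Q$ and $\Sigma_S$.

**Theorem 4.1.** *Under Assumption 4.1, let $\chi$ be the condition number of $\mathcal C$. Then*
$$
\Sigma_S\succeq\frac{4\chi}{(1+\chi)^2}\,\Sigma_Q .
$$
*In particular, $\Sigma_S\succeq\Sigma_Q$ for Gaussian innovations.*

This adapts the classical Kantorovich bound for least squares; see Bloomfield and Watson (1975). To obtain the exact constant for the eigenvectors, we impose a symmetry condition. Let $\mu_4=Ez_{1,t}^4$ and $\mu_{22}=Ez_{1,t}^2z_{2,t}^2$.

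**Assumption 4.2.** The law of $Z_t$ is invariant under permutations and sign changes of its coordinates, and $1\le\mu_{22}<\mu_4<\infty$.

Define
$$
r=\frac{\operatorname{Var}|Z_t|^2}{2p\mu_{22}},\qquad F(r)=\begin{cases}1,&r\le2,\\[2pt] r^2/\{4(r-1)\},&r>2.\end{cases}
$$

**Theorem 4.2.** *Fix $p\ge2$ and an innovation law satisfying Assumption 4.2. For every angle $\phi_{jk}$,*
$$
\sup_{\theta_0}\frac{\operatorname{avar}_Q(\phi_{jk})}{\operatorname{avar}_S(\phi_{jk})}=F(r),
$$
*where the supremum is over the parameters that satisfy Assumption 4.1 for some $C_0$. The angle blocks of $\Sigma_Q$ and $\Sigma_S$ are diagonal, and a single sequence of models approaches the supremum for all angles at once.*

**Corollary 4.2.1 (Critical dimension).** *For standardized multivariate Student $t$ innovations with $\nu>4$, the STE is more precise than the QMLE for some angle at some such parameter if and only if $p>\nu-2$. In that case the supremum is $(p+\nu-2)^2/\{4p(\nu-2)\}$.*

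**Remark 4.1 (Other parameters).** For spherical innovations satisfying Assumption 4.2, $\mu_4=3\mu_{22}$ and $\chi=r$. For $r>2$ we have $0<(1+r)^2/(4r)-F(r)<1/4$. Thus the largest variance ratio over *all* linear combinations of the parameters is determined to within $1/4$.

### 4.2 Growing dimension

Corollary 4.2.1 suggests that the QMLE may need $p$ times as many observations as the STE. Fixed-$p$ expansions cannot establish this, so we analyse the whole criterion in the following model.

**Assumption 4.3.** The innovations are $Z_t=\xi_t^{1/2}n_t$. The $n_t$ are iid uniform on the sphere of radius $\sqrt p$. Independently of them, the $\xi_t$ are iid from a fixed nondegenerate law with mean one on $[\xi_-,\xi_+]\subset(0,\infty)$. For fixed $a,b>0$ with $a\xi_++b<1$ and $w=1-a-b$,
$$
\lambda_j=1+\frac jp,\qquad w_i=w\lambda_i,\qquad a_{ij}=\frac{a\lambda_i}{p\lambda_j},\qquad b_i=b.
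$$
The matrix $V_0$ is arbitrary and the process is stationary.

In this model $H_{0,t}=h_tH$, where
$$
h_t=w+(a\xi_{t-1}+b)h_{t-1}
$$
is a bounded GARCH(1,1) variance. Assumption 4.1 holds for every fixed $p\ge2$ once $C_0$ is large. Put
$$
m=\frac{p^3}T,\qquad N=\min\Big(p,\frac T{p^{3/2}}\Big).
$$

**Theorem 4.3.** *Let Assumption 4.3 hold, let $C_0$ be sufficiently large, and let $p\to\infty$ with $p^2\log^3T/T\to0$. The following hold w.p.a.1, with constants depending only on $a$, $b$, $C_0$ and the law of $\xi_t$.*

*(i) Every column $v$ of the STE has $\operatorname{err}(v)\le Cp^2\log T/T$. Moreover, $R_T(\hat\theta_S)\le Cp^2\log T/T$.*

*(ii) The columns $v_j$ of the QMLE satisfy $p^{-1}\sum_j\operatorname{err}(v_j)\le Cm\log T$. Moreover, $R_T(\hat\theta_Q)\le C(m+\log T)p^2/T$.*

*(iii) If $m/\log T\to\infty$, then at least $cN$ columns of the QMLE have $\operatorname{err}(v_j)\ge c$, and*
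$$
R_T(\hat\theta_Q)\asymp\min(m,\sqrt p)\,\frac{p^2}T .
$$

When $(T\log T)^{1/3}\ll p\le T^{2/5}$, we have $N=p$. The QMLE then misses a positive fraction of the eigenvectors, while the STE recovers all of them. By part (ii), the exponent $1/3$ is sharp. Throughout the range of part (iii), $R_T(\hat\theta_S)/R_T(\hat\theta_Q)\to0$ in probability.

**Remark 4.2 (Source of the failure).** The Gaussian criterion counts the common shock $\xi_t$ once in each of the $p$ equations. Through the spillovers, a rotation of $V$ can be used to fit tomorrow's common shock by chance. Informally, the QMLE trades off diagonalizing $H$ against diagonalizing a noise matrix with entries of size $\sqrt{p/T}$. The noise in $\hat H$ has entries of size $T^{-1/2}$. Comparing each with the eigenvalue spacing $1/p$ gives the two thresholds. A similar competition between spacing and noise occurs in the Rosenzweig–Porter model (von Soosten and Warzel, 2019), although we use no result from that literature.

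**Remark 4.3 (Stationarity constraint).** Theorem 4.3 remains true if $\Theta$ is further restricted by $\rho(A+B)\le\bar\rho$ with $\bar\rho\ge a+b$. Every comparison point in the proof has spectral radius $a+b$.

## 5 Numerical illustrations

Table 1 evaluates the formula in Corollary 4.2.1.

*Table 1: Supremum of the QMLE-to-STE variance ratio for a rotation angle.*

| Innovations | $p=10$ | $p=25$ | $p=100$ | $p=500$ |
|---|---|---|---|---|
| Gaussian | 1 | 1 | 1 | 1 |
| $t_{12}$ | 1 | 1.2 | 3.0 | 13.0 |
| $t_8$ | 1.1 | 1.6 | 4.7 | 21.3 |
| $t_6$ | 1.2 | 2.1 | 6.8 | 31.8 |

To illustrate Theorem 4.3, take $a=0.05$, $b=0.85$, and $\xi_t$ uniform on $[1/2,3/2]$. Let $p\asymp T^\beta$ with $1/3<\beta<1/2$. The loss of the STE is at most of order $T^{2\beta-1}\log T$. The loss of the QMLE has order $T^{5\beta-2}$ for $\beta\le2/5$, and $T^{5\beta/2-1}$ for $\beta\ge2/5$. For $\beta>2/5$, one loss therefore vanishes and the other diverges.

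## 6 Extensions and concluding remarks

Spectral targeting can be superior to joint quasi-likelihood for statistical reasons. In the fixed-dimensional setting of Theorem 4.2 we have found the exact limit of this superiority for the eigenvectors. In the model of Theorem 4.3 it amounts to a factor $p$ in the required sample size, up to logarithms.

Our examples rely on spillovers and a common volatility, and they do not imply that the STE is preferable at every parameter value. Nor do they explain the particular figures in Hetland (2020), whose simulations use Gaussian innovations and a diagonal $A$. The logarithmic window around $p^3=T$, and the extension of Theorem 4.3 to unbounded $\xi_t$, are left open.

## A Proofs

For fixed $p$, associate with each coordinate $\theta_l$ the matrix
$$
D_{l,t}=\Lambda_t^{-1/2}V_0'\frac{\partial H_t}{\partial\theta_l}V_0\Lambda_t^{-1/2},
$$
evaluated at $\theta_0$ for the stationary recursion. The score is $-\langle D_{l,t},Z_tZ_t'-I\rangle$, and the expected Hessian is $J=(E\langle D_{k,t},D_{l,t}\rangle)_{k,l}$.

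### A.1 Proof of Theorem 4.1

Work in the Hilbert space of square integrable predictable symmetric matrices, with inner product $(P,Q)=E\langle P,Q\rangle$. Fix a linear combination of the parameters. By Lemma B.1, its two asymptotic variances are $(U_Q,\mathcal CU_Q)$ and $(U_S,\mathcal CU_S)$. Here $U_Q$ lies in the span of the $D_{l,t}$, and $U_S-U_Q$ is orthogonal to that span. By Cauchy–Schwarz,
$$
(U_Q,U_Q)^2=(U_Q,U_S)^2\le(U_Q,\mathcal C^{-1}U_Q)(U_S,\mathcal CU_S).
$$
The Kantorovich inequality states that
$$
(U,\mathcal CU)(U,\mathcal C^{-1}U)\le\frac{(1+\chi)^2}{4\chi}(U,U)^2 .
$$
Combining the two proves the bound. For Gaussian innovations, $\mathcal C$ is twice the identity. ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.2.1

*The bound.* The matrix associated with $\phi_{jk}$ is $d_t(e_je_k'+e_ke_j')+\operatorname{diag}(q_t)$, where
$$
d_t=\frac{\lambda_{k,t}-\lambda_{j,t}}{\sqrt{\lambda_{j,t}\lambda_{k,t}}},\qquad q_{i,t}=\frac{2(a_{ik}-a_{ij})}{\lambda_{i,t}}\sum_{l\ge0}b_i^ly_{j,t-1-l}y_{k,t-1-l}.
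$$
Changing the sign of the whole sequence $(z_{j,t})_t$ preserves the law of the process and every $\lambda_{i,t}$. It changes the sign of precisely those scores that belong to angles involving $j$, and it acts correspondingly on $J$. Hence each angle forms its own block, both in $J$ and in the covariance of the score.

Put $P=2Ed_t^2$ and $Q=E|q_t|^2$. The covariance matrix of $(z_{i,t}^2)_i$ is $(\mu_4-\mu_{22})I+(\mu_{22}-1)\mathbf 1\mathbf 1'$. Its largest eigenvalue is $2\mu_{22}r$, with eigenvector $\mathbf 1$. The sandwich formula gives
$$
\operatorname{avar}_Q(\phi_{jk})\le2\mu_{22}\frac{P+rQ}{(P+Q)^2},\tag{A.1}
$$
with equality if $q_t$ is proportional to $\mathbf 1$.

By the usual eigenvector expansion (Anderson, 1963), the STE of $\phi_{jk}$ is $(\lambda_k-\lambda_j)^{-1}T^{-1}\sum_ty_{j,t}y_{k,t}+o_P(T^{-1/2})$. The summands are martingale differences, uncorrelated across pairs. Therefore
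$$
\operatorname{avar}_S(\phi_{jk})=\frac{\mu_{22}E[\lambda_{j,t}\lambda_{k,t}]}{(\lambda_k-\lambda_j)^2}\ge\frac{2\mu_{22}}P,\tag{A.2}
$$
by Cauchy–Schwarz applied to $\lambda_k-\lambda_j=E[d_t\sqrt{\lambda_{j,t}\lambda_{k,t}}]$. With $x=Q/P$, the variance ratio is at most $(1+rx)/(1+x)^2$. The maximum of this function over $x\ge0$ is $F(r)$, attained at $x=\max(0,1-2/r)$.

*Sharpness.* Fix $b\in(0,1)$ and $\gamma>0$. For small $\delta>0$, take
$$
\lambda_j=1+\gamma\delta j,\qquad a_{ij}=\delta j\lambda_i,\qquad b_i=b,\qquad w_i=\lambda_i\Big(1-b-\delta\sum_jj\lambda_j\Big).
$$
Then $\lambda_{i,t}=\lambda_ih_t$, where $h_t$ has mean one and follows a scalar linear recursion with random coefficient $b+\delta\sum_jj\lambda_jz_{j,t-1}^2$. Assumption 4.1 holds for small $\delta$. As $\delta\to0$, we have $h_t\to1$ in $L^2$, and $h_t$ stays bounded below.

All coordinates of $q_t$ are equal, so (A.1) is an equality. The two sides of the inequality in (A.2) have ratio $Eh_t^2\to1$. Finally,
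$$
P\sim2\gamma^2\delta^2(k-j)^2,\qquad Q\sim\frac{4p\mu_{22}\delta^2(k-j)^2}{1-b^2}.
$$
So $Q/P$ has the same limit for all pairs, and $\gamma$ can be chosen to make that limit any positive number. A diagonal sequence completes the proof.

For the Student law, $\mu_{22}=(\nu-2)/(\nu-4)$ and $\mu_4=3\mu_{22}$. Hence $r=1+p/(\nu-2)$, which gives the corollary. ∎

### A.3 Proof of Theorem 4.3

**Notation.** By equivariance, take $V_0=I$, so that $H=\operatorname{diag}(\lambda_j)$. Put $x_t=h_t\xi_t$ and $\varepsilon_t=\xi_t-1$. Then $X_t=x_t^{1/2}H^{1/2}n_t$. Both $h_t$ and $x_t$ depend only on the $\xi$'s and are bounded above and away from zero.

Below, random inequalities hold w.p.a.1, simultaneously for all $\theta\in\Theta$. Auxiliary constants $\eta,\tau,\gamma,K$ are fixed before $T\to\infty$, and $c,C$ do not depend on them until they have been chosen.

For $\theta\in\Theta$ with columns $v_j$, set
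$$
s_j=v_j'Hv_j,\qquad S=\operatorname{diag}(s_j),\qquad\Delta=\log\det S-\log\det H .
$$
For a unit vector $v$, let $\sigma(v)^2=\min_{z\in\mathbb R}\sum_k(v'e_k)^2(k-z)^2$, and write $\sigma_j=\sigma(v_j)$.

We restart the recursions at $\lambda_{i,1}(\theta)=s_ih_1$. Since $|X_t|^2\le Cp$ and starting values are forgotten geometrically, this changes $TL_T$ and $TR_T$ by at most $Cp$. With this convention, put
$$
\mathcal L(\theta)=T\{L_T(\theta)-L_T(\theta_0)\},\qquad \mathcal R(\theta)=TR_T(\theta).
$$
Each estimator minimizes $\mathcal L$ over its domain to within $Cp$.

For equation $i$, define
$$
M_i=s_i^{-1}\sum_ja_{ij}v_jv_j',\qquad\alpha_i=\operatorname{tr}(HM_i),\qquad\tilde E_i=M_i-\frac{\alpha_i}pH^{-1},\qquad E_i=H^{1/2}\tilde E_iH^{1/2},
$$
$$
\delta_i=(w_i/s_i-w,\ \alpha_i-a,\ b_i-b,\ E_i),\qquad\nu_{ij}=v_j'\tilde E_iv_j,\qquad u_{ij}=\sqrt T|\nu_{ij}| .
$$
The matrix $E_i$ is traceless. Because $I\preceq H\preceq2I$, $M_i\succeq0$ and $\operatorname{tr}M_i\le C_0$,
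$$
|\delta_i|\le C,\qquad\sum_ju_{ij}^2\le T|\delta_i|^2,\qquad\sum_ju_{ij}\le C\sqrt T.\tag{A.3}
$$

Define two traceless noise matrices,
$$
G=T^{-1/2}\sum_{s<T}c_s(n_sn_s'-I),\qquad c_s=x_s\sum_{t=s+1}^Tb^{t-1-s}\frac{\varepsilon_t}{h_t},\qquad G^\circ=T^{-1/2}\sum_{s\le T}x_s(n_sn_s'-I).
$$
Let $\tilde G=H^{1/2}GH^{1/2}$ and $\tilde G^\circ=H^{1/2}G^\circ H^{1/2}$, and put
$$
g_j=v_j'\tilde Gv_j,\qquad\mathcal G(\theta)=\sqrt T\sum_{i,j}\nu_{ij}g_j .
$$

**The basic inequalities.** Lemma B.5 shows that
$$
\mathcal R\asymp T\Delta+T\sum_i|\delta_i|^2,\qquad T\Delta\asymp\frac pm\sum_j\sigma_j^2,\tag{A.4}
$$
$$
|\mathcal L-\mathcal R+\mathcal G|\le\tfrac34\mathcal R+Cp^2\log T.\tag{A.5}
$$
By (A.3) and (A.4),
$$
\sum_{i,j}(u_{ij}^2+\sigma_j^2/m)\le C\mathcal R,\qquad|\mathcal G|\le C\Big(\mathcal R\,p\sum_jg_j^2\Big)^{1/2}.\tag{A.6}
$$
Consequently,
$$
\mathcal L(\theta)\le Cp^2\log T\quad\Longrightarrow\quad\mathcal R(\theta)\le Cp\sum_jg_j^2+Cp^2\log T.\tag{A.7}
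$$

**Part (i).** We have $\hat H=\bar xH+T^{-1/2}\tilde G^\circ$, where $\bar x$ is the sample mean of $x_t$. Summing the recursion for $h_t$ gives
$$
w(\bar x-1)=(1-b)T^{-1}\sum_th_t\varepsilon_t+O(T^{-1}),
$$
so $|\bar x-1|\le\sqrt{\log T/T}$.

Let $v$ be a unit eigenvector of $\hat H$ with eigenvalue $\bar x\mu$, and let $\lambda_k$ be closest to $\mu$. Then $|\lambda_l-\mu|\ge|l-k|/(2p)$. The eigenvalue equation and Lemma B.2(a) yield
$$
|v'e_l|\le\frac{Cp\sqrt{\log T/T}}{|l-k|}\,|v|_1\qquad(l\ne k).
$$
Sum over $l$ and use $p^2\log^3T=o(T)$ to obtain $|v|_1\le2$. Summing the squares then gives $\operatorname{err}(v)\le Cp^2\log T/T$.

At $V=\hat V$, the bound $|v_j|_1\le2$ also gives $g_j^2\le C\log T$ and $|\hat\lambda_j/s_j-1|\le C\sqrt{\log T/T}$. Since $\hat V$ diagonalizes $\hat H$, Lemma B.3 gives $T\Delta\le C|\tilde G^\circ|^2\le Cp^2\log T$.

Consider the targeted point $\theta^\circ$ with $V=\hat V$, $w_i=w\hat\lambda_i$, $a_{ij}=a\hat\lambda_i/(p\hat\lambda_j)$ and $b_i=b$. It belongs to $\Theta$. The preceding estimates and Lemma B.3 give
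$$
|w_i/s_i-w|+|\alpha_i-a|+|M_i-(a/p)H^{-1}|\le C\sqrt{\log T/T}+C\sqrt\Delta/p .
$$
Thus $|\delta_i|^2\le C\log T/T$. By (A.4)–(A.6), $\mathcal L(\theta^\circ)\le Cp^2\log T$. The same bound then holds at $\hat\theta_S$, and (A.7) proves the claim about its loss.

**Part (ii).** Since $\mathcal L(\hat\theta_Q)\le Cp$, (A.7) applies. Lemma B.2(b) gives $g_j^2\le C(\log T+\sigma_j)$, so
$$
c\frac pm\sum_j\sigma_j^2\le\mathcal R\le Cp\sum_j\sigma_j+Cp^2\log T .
$$
Hence $p^{-1}\sum_j\sigma_j^2\le C(m^2+m\log T)$ and $\mathcal R\le Cp^2(m+\log T)$. The bound on the average error follows from $\operatorname{err}(v_j)\le\min(1,4\sigma_j^2)$.

**Part (iii).** Note that $N=\min(p,\sqrt{T/m})$ and
$$
pNm=p^2\min(m,\sqrt p)\gg p^2\log T .
$$
Lemma B.6 provides a point of $\Theta$ with $\mathcal L\le-cpNm$. By (A.5), at the QMLE,
$$
\mathcal G\ge\tfrac14\mathcal R+cpNm.\tag{A.8}
$$

For $0<\eta\le1$ we have
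$$
\sqrt m\sum_ju_{ij}\le\eta\sum_ju_{ij}^2+CNm/\eta.\tag{A.9}
$$
This is Young's inequality if $N=p$, and it follows from (A.3) if $N=\sqrt{T/m}$.

Since $\log T=o(m)$, Lemma B.2(b) gives, for every fixed $K>0$,
$$
|g_j|\le C\Big(K\sqrt m+\frac{\sigma_j}{K\sqrt m}\Big).\tag{A.10}
$$
Combining (A.6), (A.9) and (A.10),
$$
\mathcal G\le C(K\eta+K^{-1})\mathcal R+CK\eta^{-1}pNm .
$$
Taking $K$ large and $\eta=K^{-2}$ in (A.8) gives $\mathcal R\le CpNm$. Taking $K$ small and $\eta=1$ gives $\mathcal R\ge cpNm$. This proves the order of the loss.

Finally, fix $\tau\in(0,1)$, and let $\mathcal B$ be the set of $j$ with $\operatorname{err}(v_j)>\tau^4$. For $j\notin\mathcal B$, Lemma B.2(b) gives $|g_j|\le C\tau(\sqrt m+\sigma_j/\sqrt m)$. By (A.6) and (A.9), these columns contribute at most $C\tau pNm$ to $\mathcal G$. For $j\in\mathcal B$, (A.10) with $K=1/\tau$ gives
$$
u_{ij}|g_j|\le C\tau(u_{ij}^2+\sigma_j^2/m)+C\tau^{-3}m .
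$$
Therefore
$$
cpNm\le\mathcal G\le C\tau pNm+C\tau^{-3}pm\,\#\mathcal B .
$$
For a sufficiently small $\tau$, this forces $\#\mathcal B\ge cN$. ∎

## B Lemmata

### B.1 Lemma for fixed dimension

**Lemma B.1 (Linear representations).** *Under Assumption 4.1, each estimator satisfies*
$$
\sqrt T(\hat\theta_k-\theta_{0,k})=T^{-1/2}\sum_t\langle U_{k,t},Z_tZ_t'-I\rangle+o_P(1)
$$
*for every coordinate $k$. The $U_{k,t}$ are stationary, predictable and square integrable, and $E\langle U_{k,t},D_{l,t}\rangle=1\{k=l\}$. For the QMLE, $U_t=J^{-1}D_t$.*

*Proof.* The argument follows the standard pattern of Hetland (2020) and Hetland, Pedersen and Rahbek (2019). Starting values are forgotten geometrically, so we use stationary recursions.

The variables $1,y_{1,t}^2,\dots,y_{p,t}^2,\lambda_{i,t}$ are linearly independent. Indeed, the squares have a nonsingular conditional covariance, and $\lambda_{i,t}$ is predictable and nonconstant. Together with the distinctness of the $\lambda_j$, this shows that $J$ is nonsingular. It also gives identification: if $H_t(\theta)=H_{0,t}$ almost surely, then $V$ diagonalizes $H$, and the recursions force $\theta=\theta_0$ up to labels and signs.

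The uniform ergodic theorem applies on $\Theta$. The targeted point with the true $(A,B)$ converges to $\theta_0$. Both estimators are therefore consistent.

Near $\theta_0$, we have $\lambda_{i,t}(\theta)\ge c(1+\sum_lb_i^l|X_{t-1-l}|^2)$. Its first two derivatives are bounded by $C(1+\sum_l(1+l)^2b_i^l|X_{t-1-l}|^2)$. By the inequality $x/(1+x)\le x^s$ for $0<s<1$, the local suprema of these derivatives divided by $\lambda_{i,t}$ have moments of every order. The derivatives of all estimating functions below are thus locally dominated by integrable variables. A Taylor expansion of the score proves the claim for the QMLE.

For the STE, use the coordinates $(\phi,\lambda,\kappa)$ with $\kappa=(A,B)$. It solves $\sum_t\partial_\kappa l_t=0$, and also
$$
\sum_t\{X_tX_t'-H_t(\hat\theta_S)\}=O_P(1).
$$
To see the latter, work in the basis $\hat V$. The off-diagonal entries vanish. The diagonal, multiplied by $I-\hat B$, equals $T\{(I-\hat A-\hat B)\hat\lambda-\hat W\}=0$ plus boundary terms.

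All these estimating functions have the form $\langle P_{k,t}(\theta),X_tX_t'-H_t(\theta)\rangle$ with $P_{k,t}$ predictable. Their expected Jacobian is $-\Gamma$, where $\Gamma_{kl}=E\langle P_{k,t},\partial_lH_t\rangle$. At $\theta_0$, the following hold:

- $E\partial_\kappa H_t=0$.
- The derivative of $E(\lambda_{i,t}(\theta))_i$ in $\lambda$ is $(I-B)^{-1}(I-A-B)$.
- $V_0'E[\partial_{\phi_{jk}}H_t]V_0=(\lambda_k-\lambda_j)(e_je_k'+e_ke_j')$.
- The $\kappa\kappa$ block of $\Gamma$ is, up to sign, a principal block of $J$ in these coordinates.

Hence $\Gamma$ is block triangular and invertible. A Taylor expansion gives the representation with $U_{k,t}=\sum_l(\Gamma^{-1})_{kl}\Lambda_t^{1/2}V_0'P_{l,t}V_0\Lambda_t^{1/2}$. These matrices have the stated inner products, a property preserved by reparametrization. ∎

### B.2 Lemmata for growing dimension

We use the assumptions of Theorem 4.3 and the conventions of Appendix A.3. Put $\psi(x)=x-1-\log x$ and $q_t(P)=n_t'Pn_t-\operatorname{tr}P$.

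If $Y$ is standard normal and $n_t=\sqrt p\,Y/|Y|$, then $q_t(P)=E[Y'PY-\operatorname{tr}P\mid n_t]$. Jensen's inequality gives
$$
Ee^{q_t(P)}\le e^{2|P|^2}\qquad(\|P\|\le1/4).\tag{B.1}
$$
In particular, $Eq_t(P)^4\le C|P|^4$. For traceless $P$, we also have $Eq_t(P)^2=2p|P|^2/(p+2)$.

We use the following net argument several times. The relevant parameter sets have dimension $O(p^2)$, and the sums considered have deterministic Lipschitz constants at most $T^C$. It therefore suffices, at the cost of an additive error of one, to control them at $\exp(Cp^2\log T)$ points.

**Lemma B.2 (Noise matrices).**

*(a) All entries of $\tilde G$ and $\tilde G^\circ$ are at most $C\sqrt{\log T}$ in absolute value. Every principal submatrix of $\tilde G$ on an interval of $k$ indices has operator norm at most $C\sqrt{k+\log T}$.*

*(b) Every unit vector $v$ satisfies $\operatorname{err}(v)\le4\sigma(v)^2$ and*
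$$
(v'\tilde Gv)^2\le C\big\{\log T+\sigma(v)\sqrt{\operatorname{err}(v)}\big\}.
$$

*(c) For deterministic $2\le k\le p$, the squared entries of $\tilde G$ in the first $\lfloor p/k\rfloor$ diagonal blocks of length $k$ sum to at least $cpk$.*

*Proof.* (a) Condition on the $\xi$'s. The weights $c_s$ are bounded, so (B.1) gives $P(|v'Gv|>x)\le2e^{-cx^2}$ for unit $v$ and $x\le c\sqrt T$. The same holds for $G^\circ$. Use a $1/4$-net with at most $9^k$ points, and take a union bound over all intervals and all pairs of indices. Multiplication by the diagonal matrix $H^{1/2}$ only changes constants.

(b) All indices but one lie at distance at least $1/2$ from a given real number. This proves the first assertion.

For $z\in\mathbb R$ and $\ell\ge\log T$, define
$$
|u|_{z,\ell}^2=\sum_k(u'e_k)^2\{1+(k-z)^2/\ell^2\}.
$$
Split $u$ into pieces $u^{(0)},u^{(1)},\dots$, supported on $|k-z|\le\ell$ and on $2^{i-1}\ell<|k-z|\le2^i\ell$ for $i\ge1$. Cauchy–Schwarz gives $\sum_i2^{i/2}|u^{(i)}|\le C|u|_{z,\ell}$. Applying (a) to each pair of pieces yields
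$$
|u'\tilde G\bar u|\le C\sqrt\ell\,|u|_{z,\ell}\,|\bar u|_{z,\ell}\qquad\text{for all }u,\bar u.\tag{B.2}
$$

Write $\epsilon=\operatorname{err}(v)$ and $\sigma=\sigma(v)$, and let $z_0$ be the minimizer in the definition of $\sigma$. If $\epsilon>1/2$, apply (B.2) with $z=z_0$ and $\ell=\sigma+\log T$. If $\epsilon=0$, use (a).

Otherwise, write $v=\pm\sqrt{1-\epsilon}\,e_k+u$ with $u\perp e_k$. Then $(k-z_0)^2\le2\sigma^2$, so $\sum_l(u'e_l)^2(l-k)^2\le3\sigma^2$. With $\ell=\sigma/\sqrt\epsilon+\log T$, we obtain $|u|_{k,\ell}^2\le4\epsilon$. Now (a) and (B.2) give $|v'\tilde Gv|\le C(\sqrt{\log T}+\sqrt{\ell\epsilon})$, as required.

(c) Let $Y$ collect the $d\asymp pk$ entries of $G$ that lie above the diagonal in these blocks. Given the $\xi$'s, it is a sum of independent centred vectors $Y_s$. Its covariance is $\varsigma I_d$, where $\varsigma=\frac p{p+2}T^{-1}\sum_sc_s^2$. Extending the sum in $c_s$ to infinity and applying the ergodic theorem shows that $\varsigma$ converges to a limit at least $E[x_s^2\varepsilon_{s+1}^2/h_{s+1}^2]>0$. Conditionally,
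$$
\operatorname{Var}|Y|^2\le\sum_sE|Y_s|^4+2d\varsigma^2\le C(d^2/T+d).
$$
Chebyshev's inequality and $H\succeq I$ finish the proof. ∎

**Lemma B.3 (Cost of a rotation).** *For every orthogonal $V$,*
$$
\Delta\asymp|\operatorname{off}(V'HV)|^2=p^{-2}\sum_j\sigma_j^2,\qquad|V'H^{-1}V-S^{-1}|\le C\sqrt\Delta .
$$

*Proof.* The matrix $S^{-1/2}V'HVS^{-1/2}$ has unit diagonal and eigenvalues in $[1/2,2]$. The sum of $\psi$ over these eigenvalues is $\Delta$, and $\psi(x)\asymp(x-1)^2$ on this interval. The equality follows from $|Hv_j|^2-s_j^2=\sigma_j^2/p^2$. The last bound follows from $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$. ∎

**Lemma B.4 (A single equation).** *Write $\delta=\delta_i$, $E_\delta=E_i$ and $f_t=\lambda_{i,t}(\theta)/s_i$. For every fixed $\eta>0$, uniformly in $i$ and $\theta$,*
$$
\sum_t\psi(h_t/f_t)\asymp T|\delta|^2,\qquad\Big|\sum_t\varepsilon_t(h_t/f_t-1)+\sqrt T\langle E_\delta,G\rangle\Big|\le\eta T|\delta|^2+\log T .
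$$

*Proof.* Put $d_t=f_t-h_t$, $\beta=b_i$ and $\zeta_t=(1,x_t,h_t,x_t(n_tn_t'-I))$. The recursions give $d_1=0$ and
$$
d_t=\beta d_{t-1}+\langle\delta,\zeta_{t-1}\rangle.\tag{B.3}
$$
Thus $f_t$ depends on $\theta$ only through $\delta$. Also $f_t\ge c$ and $\beta\le\bar b:=1-C_0^{-1}$.

*Step 1: the regressors.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $\varrho$, and that their sum has mean $\mu I$. For $0<x<1$, the sum then differs from $\mu I$ by more than $x\mu$ in operator norm with probability at most $2d\exp\{-x^2\mu/(3\varrho)\}$.

Apply this to the rank-one operators generated by $n_tn_t'-I$ on the traceless symmetric matrices. Here $d,\varrho\le p^2$ and $\mu\asymp T$. It follows that
$$
T^{-1}\sum_tq_t(P)^2-Eq_t(P)^2\to0
$$
in probability, uniformly over traceless $P$ with $|P|=1$. By Hoeffding's inequality and a net, the same holds with $q_t(P)^2$ replaced by $\min\{q_t(P)^2,K\}$. Subtracting the two statements and using the fourth moment bound gives
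$$
\sum_t(q_t(P)^2-K)_+\le CT/K .
$$

The second moment matrix of $(1,x_t,h_t)$ is fixed and positive definite, so the ergodic theorem handles the first three coordinates of $\zeta_t$. The cross block of the Gram matrix of the $\zeta_t$ has expected squared norm at most $CTp^2$, and is therefore $o_P(T)$. Consequently, uniformly over unit $u$ and for every sufficiently large fixed $K$,
$$
\sum_{t<T}\langle u,\zeta_t\rangle^2\asymp T,\qquad\sum_{t<T}(\langle u,\zeta_t\rangle^2-K)_+\le CT/K .
$$
Equation (B.3) transfers the first estimate to $d_t$. Jensen's inequality with weights $(1-\beta)\beta^l$ transfers the second. Hence
$$
\sum_td_t^2\asymp T|\delta|^2,\qquad\sum_t(d_t^2-K|\delta|^2)_+\le CT|\delta|^2/K.\tag{B.4}
$$

*Step 2: the loss.* We have $c\min(d_t^2,1)\le\psi(h_t/f_t)\le Cd_t^2$. For a large fixed $K$, (B.4) gives $\sum_t\min(d_t^2,K|\delta|^2)\ge cT|\delta|^2$. Since $|\delta|\le C$, the first claim follows.

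*Step 3: linearization.* Write
$$
\frac{h_t}{f_t}-1=-\frac{d_t}{h_t}+\frac{d_t^2}{h_tf_t},\qquad d_t^2=\min(d_t^2,K|\delta|^2)+(d_t^2-K|\delta|^2)_+ .
$$
By (B.4), the excess part contributes at most $CT|\delta|^2/K$ to $\sum_t\varepsilon_td_t^2/(h_tf_t)$. The truncated part is a martingale with increments bounded by $CK|\delta|^2$. Azuma's inequality and a net bound it by
$$
CK|\delta|^2\sqrt{Tp^2\log T}+1=o(T)|\delta|^2+1 .
$$
Choose $K$ so large that these two contributions total at most $\eta T|\delta|^2/2+1$.

The linear term is
$$
\sum_t\frac{\varepsilon_td_t}{h_t}=\sum_{l\ge0}\beta^l\langle\delta,Y_l\rangle,\qquad Y_l=\sum_{t=l+2}^T\frac{\varepsilon_t\zeta_{t-1-l}}{h_t}.
$$
Each $Y_l$ is a martingale sum with $E|Y_l|^2\le CTp^2$. Its first three coordinates have second moments at most $CT$. These coordinates therefore contribute $O_P(\sqrt T)|\delta|\le\eta T|\delta|^2/4+O_P(1)$, uniformly in $\delta$.

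In the matrix coordinate, replacing $\beta$ by $b$ costs at most
$$
|\delta|^2\sum_ll\bar b^{\,l-1}|Y_l|=O_P(p\sqrt T)|\delta|^2=o_P(T)|\delta|^2 .
$$
What remains is exactly $\sqrt T\langle E_\delta,G\rangle$. ∎

**Lemma B.5 (Uniform expansion of the criterion).** *Relations (A.4) and (A.5) hold.*

*Proof.* Let $\Omega_t=h_tH^{1/2}H_t(\theta)^{-1}H^{1/2}$ and $f_{i,t}=\lambda_{i,t}(\theta)/s_i$. Then $\operatorname{tr}\Omega_t=\sum_ih_t/f_{i,t}$. Direct calculation gives
$$
\mathcal R=T\Delta+\sum_{i,t}\psi(h_t/f_{i,t}),\qquad\mathcal L=\mathcal R+\sum_{i,t}\varepsilon_t(h_t/f_{i,t}-1)+\mathcal M,
$$
where $\mathcal M=\sum_t\xi_tq_t(\Omega_t-I)$. Lemmata B.3 and B.4 now give (A.4).

The matrices $\Omega_t$ are predictable with $\|\Omega_t\|\le C$. Hence $\sum_t|\Omega_t-I|^2\le C\mathcal R$. For a small constant $c>0$, successive conditioning and (B.1) give
$$
E\exp\{c(\pm\mathcal M-\mathcal R/2)\}\le1 .
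$$
By Markov's inequality and a net, $|\mathcal M|\le\mathcal R/2+Cp^2\log T$ uniformly.

Next, $\langle E_i,G\rangle=\langle\tilde E_i,\tilde G\rangle$. Since $V'M_iV$ is diagonal, Lemma B.3 gives $|\operatorname{off}(V'\tilde E_iV)|\le C\sqrt\Delta/p$. Also $|\tilde G|\le Cp\sqrt{\log T}$. Therefore
$$
\Big|\sqrt T\sum_i\langle E_i,G\rangle-\mathcal G\Big|\le Cp\sqrt{T\Delta\log T}\le\tfrac18T\Delta+Cp^2\log T.\tag{B.5}
$$
Apply Lemma B.4 with $\eta$ so small that $\eta T\sum_i|\delta_i|^2\le\mathcal R/8$. Adding the three bounds proves (A.5). ∎

**Lemma B.6 (A point that fits the common shock).** *If $m/\log T\to\infty$, there is a data-dependent $\theta^*\in\Theta$ with $\mathcal L(\theta^*)\le-cpNm$.*

*Proof.* Fix a small $\gamma>0$ and let $k=\lfloor\gamma^2m\rfloor$. Then $\log T\ll k\ll p$.

Diagonalize each block of $\tilde G$ in Lemma B.2(c). The resulting eigenvalues are at most $C\sqrt k$ in absolute value, and their squares sum to at least $cpk$. Their sum is a partial trace of $\tilde G$, so it is $O(p\sqrt{\log T})=o(p\sqrt k)$. Their positive parts therefore sum to at least $cp\sqrt k$. It follows that at least $c_1p$ of them exceed $c_1\sqrt k$, where $c_1\in(0,1)$ does not depend on $\gamma$.

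Choose $N_1=\lfloor c_1N\rfloor$ corresponding orthonormal eigenvectors $v_1,\dots,v_{N_1}$. Complete them to a basis by diagonalizing the compression of $H$ to their orthogonal complement. Every nonzero off-diagonal entry of $V'HV$ then lies in one of the first $N_1$ rows or columns. Since $\sigma_j\le k$ for $j\le N_1$, Lemma B.3 gives
$$
T\Delta\le CTN_1k^2/p^2\le C\gamma^2pN_1k.\tag{B.6}
$$

Put $\omega=\gamma\sqrt{k/T}$. Then $N_1\omega\le\gamma^2\le1/2$, so the weights
$$
\pi_j=\frac{1-N_1\omega}p+\omega1\{j\le N_1\}
$$
are positive and sum to one. Define $\theta^*$ by this $V$ and
$$
w_i=ws_i,\qquad a_{ij}=as_i\pi_j/s_j,\qquad b_i=b .
$$
This point belongs to $\Theta$, and $\rho(A+B)=a+b$. For every $i$, we have $M_i=a\sum_j\pi_jv_jv_j'/s_j$ and $\alpha_i=a$. By Lemma B.3,
$$
|\delta_i|^2\le C(N_1\omega^2+\Delta/p^2).
$$
Together with (A.4) and (B.6), this gives $\mathcal R(\theta^*)\le C\gamma^2pN_1k$.

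Since $\operatorname{tr}(H^{-1}\tilde G)=\operatorname{tr}G=0$, Lemma B.3 also gives $|\sum_jg_j/s_j|\le Cp\sqrt{\Delta\log T}$. Hence
$$
\langle E_i,G\rangle=a\sum_j\frac{\pi_jg_j}{s_j}\ge c\,\omega N_1\sqrt k-C\sqrt{\Delta\log T}.
$$
By (B.5) and (B.6), $\mathcal G(\theta^*)\ge(c\gamma-C\gamma^2)pN_1k-Cp^2\log T$. Finally, (A.5) gives
$$
\mathcal L(\theta^*)\le(C\gamma^2-c\gamma)pN_1k+Cp^2\log T .
$$
Choose $\gamma$ small and use $pNm\gg p^2\log T$. ∎
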